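# A Short Complexity Analysis of a Trust Funnel Algorithm for Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given that the first phase of the trust funnel method of Curtis, Robinson, and Samadi terminates within $\mathcal O(\epsilon^{-3/2})$ iterations. The original argument establishes finite termination first, and then shows that the model of the objective function is accurate enough to limit the number of consecutive rejected steps. Neither part is needed. Whenever the objective function is used to judge a step, its trust region radius exceeds the length of the normal step, so the rejections that it causes can be counted from that radius alone. The resulting bound is explicit and involves no constant associated with the objective function. It requires neither bounded iterates, nor bounded Hessian approximations, nor Lipschitz continuity of the Hessian of the objective function.

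**Key words.** equality constrained optimization, trust funnel methods, worst-case iteration complexity

## 1. Introduction

This paper gives a simple proof of a worst-case iteration bound for a method for equality constrained optimization. Cartis, Gould, and Toint [2] obtained bounds for such problems with a two-phase scheme, whose first phase reduces infeasibility without regard to the objective function. Curtis, Robinson, and Samadi [7] designed a first phase that works on the objective function as well, by combining the trust funnel of Gould and Toint [10] with their trust region method TRACE [6]. Their main result [7, Theorem 36] is that this phase brings the norm of the gradient of an infeasibility measure to at most $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations.

The proof in [7] passes through thirty-one lemmas and a separate finite termination theorem, and several of the lemmas are proved by reference to [6]. Other analyses of TRACE and related methods have since appeared [3, §3.4], [5, 8, 9], and [9] already dispenses with a preliminary convergence theory. These works treat unconstrained problems, however, where there is one function and one radius. We know of no other proof of the theorem in [7], in which two of each interact.

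Our simplification is to leave the objective function out of the analysis. An iteration that judges its step by the objective function has a normal step that fits inside the objective's trust region. That normal step cannot be very short before termination, so the radius is bounded below in such iterations, however poor the objective model may be. The rejected steps can then be counted over the whole run at once. With this observation, five short lemmas prove the result for the same algorithm under weaker assumptions, and finite termination comes with it.

Counting rejections by balancing the increases and decreases of a radius is a classical device; see [11] and [3, Lemma 2.3.1]. Lemma 2 is the standard comparison argument for penalty functions. The ideas in Lemmas 4–6, namely tracking the ratio of a multiplier to a step length and telescoping the funnel radii, come from [6, 7] and are proved here in full. What we believe to be new is the use of the normal step in Lemma 7 to make the classical count apply, together with the resulting removal of assumptions.

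### 1.1. Organization

We finish this section with notation and one fact about trust region subproblems. The method is restated in §2 and analyzed in §3, and §4 concludes. Appendix A compares our constants with those of [7] and is not used in the proof.

### 1.2. Notation

The symbol $\|\cdot\|$ stands for the Euclidean norm and the matrix norm that it induces. Iterations are numbered from zero, and a subscript $k$ on a function indicates its value at the iterate $x_k$. Results in [7] are cited by their numbers in the arXiv version.

### 1.3. Preliminaries

The problem is to minimize $f:\mathbb R^N\to\mathbb R$ subject to $c(x)=0$, where $c:\mathbb R^N\to\mathbb R^M$.

**Assumption 1.** Both $f$ and $c$ are of class $C^2$.

We write $J$ for the Jacobian of $c$, measure infeasibility by $v(x):=\frac12\|c(x)\|^2$, and put $g^v:=\nabla v$ and $H^v:=\nabla^2v$.

Let $q$ be a quadratic function and $A\subseteq\mathbb R^N$ an affine subspace. Call $(z,\lambda)$ a *regularized pair* for $(q,A)$ if $\lambda\ge0$ and $z$ minimizes $q+\frac12\lambda\|\cdot\|^2$ over $A$. Suppose that $A$ contains a point of norm less than $\delta$. Then $z$ minimizes $q$ over $\{z\in A:\|z\|\le\delta\}$ if and only if it belongs to a regularized pair $(z,\lambda)$ with
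$$\|z\|\le\delta\quad\text{and}\quad\lambda(\delta-\|z\|)=0.$$
This is [4, Corollary 7.2.2], applied in orthonormal coordinates on $A$ centered at its point of least norm. We call such a pair a *primal-dual solution* for $(q,A,\delta)$. The following comparison will serve for both subproblems of the method.

**Lemma 2.** *Let $(z,\lambda)$ and $(z',\lambda')$ be regularized pairs for $(q,A)$.*

*(i) If $\lambda>\lambda'$, then $\|z\|\le\|z'\|$.*

*(ii) If $\|z'\|\le\|z\|$ and $z$ is not the point of least norm in $A$, then $\lambda'\ge\lambda$.*

*Proof.* The minimality of $z$ and of $z'$ gives
$$\tfrac12\lambda(\|z\|^2-\|z'\|^2)\le q(z')-q(z)\le\tfrac12\lambda'(\|z\|^2-\|z'\|^2).$$
This proves (i), and also (ii) when $\|z'\|<\|z\|$. If $\|z'\|=\|z\|$ in (ii), then $q(z')=q(z)$, so $(z,\lambda')$ is a regularized pair too. Both $\nabla q(z)+\lambda z$ and $\nabla q(z)+\lambda'z$ are then orthogonal to the direction space of $A$. Since $z$ is not, $\lambda'=\lambda$. ∎

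## 2. Phase 1: The Trust Funnel Method

This section restates Algorithms 1–3 of [7]. Their parameters are
$$\kappa_n,\kappa_{vm},\kappa_{ntn},\kappa_\rho,\kappa_{fm},\kappa_{st},\kappa_{ntt},\kappa_{v1},\kappa_{v2},\gamma_c\in(0,1),$$
$$\kappa_p,\kappa_{ht},\kappa_{hs},\epsilon>0,\qquad\kappa_\delta,\gamma_e,\gamma_\lambda>1,\qquad0<\underline\sigma\le\overline\sigma.$$
The method maintains trust region radii $\delta^v_k$ and $\delta^f_k$, a cap $\Delta_k$ on the former, a threshold $\sigma_k$, and a funnel radius $v^{\max}_k$.

### 2.1. Step computation

A trial step $s_k=n_k+t_k$ is computed only when $\|g^v_k\|>\epsilon$.

**2.1.1. Normal step.** Let $m^v_k(n):=v_k+(g^v_k)^Tn+\frac12n^TH^v_kn$. The pair $(n_k,\lambda^v_k)$ is a primal-dual solution for $(m^v_k,\mathbb R^N,\delta^v_k)$, so
$$(H^v_k+\lambda^v_kI)n_k=-g^v_k\quad\text{and}\quad H^v_k+\lambda^v_kI\succeq0.\tag{1}$$
Since $g^v_k\ne0$, every regularized pair for $(m^v_k,\mathbb R^N)$ has a nonzero vector, and the proviso in Lemma 2(ii) always holds for such pairs. Define
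$$r_k:=\lambda^v_k/\|n_k\|\qquad\text{and}\qquad n_k(\lambda):=-(H^v_k+\lambda I)^{-1}g^v_k\quad\text{for }\lambda>\lambda^v_k.$$

**2.1.2. Tangential step.** For a symmetric matrix $H_k$, let
$$m^f_k(s):=f_k+\nabla f_k^Ts+\tfrac12s^TH_ks,\qquad A_k:=n_k+\operatorname{Null}(J_k),\qquad\delta^s_k:=\min\{\kappa_\delta\delta^v_k,\delta^f_k\}.$$
A tangential step is attempted if $\|n_k\|\le\kappa_n\delta^s_k$ and the projection of $\nabla m^f_k(n_k)$ onto $\operatorname{Null}(J_k)$ has norm at least $\kappa_p\|g^v_k\|$. In that case $(s_k,\lambda^f_k)$ is a primal-dual solution for $(m^f_k,A_k,\delta^s_k)$, and $t_k:=s_k-n_k$ is kept provided that
$$v_k-m^v_k(s_k)\ge\kappa_{vm}(v_k-m^v_k(n_k)),\qquad\|s_k\|\ge\kappa_{ntn}\|n_k\|,\qquad\|H^v_kt_k\|\le\kappa_{ht}\|s_k\|^2.\tag{2}$$
If no tangential step is attempted or kept, then $t_k=0$ and $s_k=n_k$. Thus (2) and $0<\|s_k\|\le\kappa_\delta\delta^v_k$ hold in every iteration, and
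$$t_k\ne0\quad\Longrightarrow\quad\|n_k\|<\delta^f_k\ \text{ and }\ \|s_k\|\le\delta^f_k.\tag{3}$$
For $t_k\ne0$ and $\lambda>\lambda^f_k$, let $s_k(\lambda)$ be the minimizer of $m^f_k+\frac12\lambda\|\cdot\|^2$ over $A_k$.

### 2.2. Step acceptance

Iteration $k$ is an *F-iteration* if
$$t_k\ne0,\qquad r_k\le\sigma_k,\qquad v(x_k+s_k)\le v^{\max}_k-\kappa_\rho\|s_k\|^3,\tag{4}$$
and if the following conditions, which play no part in §3, also hold:
$$\begin{aligned}&\|t_k\|\ge\kappa_{st}\|s_k\|,&&f_k-m^f_k(s_k)\ge\kappa_{fm}(m^f_k(n_k)-m^f_k(s_k)),\\&n_k^Tt_k\ge-\tfrac12\kappa_{ntt}\|t_k\|^2,\quad&&\|(H_k-\nabla^2f_k)s_k\|\le\kappa_{hs}\|s_k\|^2.\end{aligned}\tag{5}$$
Otherwise it is a *V-iteration*. To *accept* the step is to set $x_{k+1}=x_k+s_k$ and
$$v^{\max}_{k+1}=\min\big\{\max\{\kappa_{v1}v^{\max}_k,w_k\},\ v_{k+1}+\kappa_{v2}(v^{\max}_k-v_{k+1})\big\},\tag{6}$$
with $w_k$ as specified below. Any of $x_k,\delta^v_k,\delta^f_k,\Delta_k,v^{\max}_k$ that a rule does not update is carried over unchanged.

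**2.2.1. F-iteration.** If $f_k-f(x_k+s_k)\ge\kappa_\rho\|s_k\|^3$, then (F0) is applied. Otherwise (F1) or (F2) is applied.

- **(F0)** Accept, with $w_k=v^{\max}_k-\kappa_\rho\|s_k\|^3$, and set $\delta^f_{k+1}=\max\{\delta^f_k,\gamma_e\|s_k\|\}$.
- **(F1)** If $\lambda^f_k<\underline\sigma\|s_k\|$, choose $\lambda>\lambda^f_k$ with $\lambda\ge\underline\sigma\|s_k(\lambda)\|$ and set $\delta^f_{k+1}=\|s_k(\lambda)\|$.
- **(F2)** If $\lambda^f_k\ge\underline\sigma\|s_k\|$, set $\delta^f_{k+1}=\gamma_c\|s_k\|$.

By Lemma 2(i), one admissible choice in (F1) is $\lambda=\underline\sigma\|s_k\|$. As in [7] (see the proof of Lemma 11 there), a rejected F-iteration changes only the radius, so that $(n_{k+1},\lambda^v_{k+1},H_{k+1})=(n_k,\lambda^v_k,H_k)$.

**2.2.2. V-iteration.** If $v_k-v(x_k+s_k)\ge\kappa_\rho\|s_k\|^3$, then (V0) or (VE) is applied. Otherwise (V1) or (V2) is applied.

- **(V0)** If $r_k\le\sigma_k$ or $\|n_k\|=\Delta_k$, accept, with $w_k=v_{k+1}+\kappa_{v2}(v_k-v_{k+1})$. Set $\Delta_{k+1}=\max\{\Delta_k,\gamma_e\|n_k\|\}$ and $\delta^v_{k+1}=\min\{\Delta_{k+1},\max\{\delta^v_k,\gamma_e\|n_k\|\}\}$.
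- **(VE)** If $r_k>\sigma_k$ and $\|n_k\|<\Delta_k$, set $\delta^v_{k+1}=\min\{\Delta_k,\lambda^v_k/\sigma_k\}$.
- **(V1)** If $r_k<\underline\sigma$, let $\hat\lambda=\lambda^v_k+(\underline\sigma\|g^v_k\|)^{1/2}$. Take $\lambda=\hat\lambda$ if $\hat\lambda\le\overline\sigma\|n_k(\hat\lambda)\|$, and otherwise take $\lambda\in(\lambda^v_k,\hat\lambda)$ with $\lambda/\|n_k(\lambda)\|\in[\underline\sigma,\overline\sigma]$. Set $\delta^v_{k+1}=\|n_k(\lambda)\|$.
- **(V2)** If $r_k\ge\underline\sigma$, set $\delta^v_{k+1}=\max\{\|n_k(\gamma_\lambda\lambda^v_k)\|,\gamma_c\|n_k\|\}$.

Like [7], we take the value of $\lambda$ requested in (V1) to exist. By continuity, this can fail only if the matrix in (1) is singular. In that event our analysis permits any regularized pair $(n,\lambda)$ with $\lambda/\|n\|\in[\underline\sigma,\overline\sigma]$ to be used instead. One such pair is a global minimizer $n$ of $m^v_k+\frac13\overline\sigma\|\cdot\|^3$ with $\lambda=\overline\sigma\|n\|$ [1, Theorem 3.1].

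### 2.3. Algorithm statement

**Algorithm 1** (Curtis, Robinson, and Samadi). Choose $x_0$, $v^{\max}_0\ge\max\{1,v_0\}$, $\sigma_0\in[\underline\sigma,\overline\sigma]$, $0<\delta^v_0\le\Delta_0$, and $\delta^f_0>0$. For $k=0,1,2,\dots$:

1. If $\|g^v_k\|\le\epsilon$, return $x_k$.
2. Compute $s_k$ as in §2.1.
3. For $k\ge1$, set $\sigma_k=\max\{\sigma_{k-1},r_k\}$ if iteration $k-1$ applied (V1) or (V2), and set $\sigma_k=\sigma_{k-1}$ otherwise.
4. Apply the appropriate rule of §2.2.

## 3. Complexity Analysis for Phase 1

Besides Assumption 1, we use only the part of [7, Assumption 22] that concerns $v$.

**Assumption 3.** There is an $L>0$, independent of $\epsilon$, such that $H^v$ is $L$-Lipschitz on each segment $[x_k,x_k+s_k]$.

Taylor's theorem then gives
$$v(x_k+s_k)\le m^v_k(s_k)+\tfrac12L\|s_k\|^3\quad\text{and}\quad\|g^v(x_k+s_k)-g^v_k-H^v_ks_k\|\le L\|s_k\|^2.\tag{7}$$

Let $\mathcal I$ be the set of indices $k$ reached with $\|g^v_k\|>\epsilon$. We do not assume that it is finite. It is partitioned according to the rule applied:

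| Index set | $\mathcal S$ | $\mathcal E$ | $\mathcal C^v$ | $\mathcal C^f_1$ | $\mathcal C^f_2$ |
|---|---|---|---|---|---|
| Rule | (F0), (V0) | (VE) | (V1), (V2) | (F1) | (F2) |

If $k\in\mathcal I\setminus\mathcal S$, then $x_{k+1}=x_k$, so $k+1\in\mathcal I$ and $m^v_{k+1}=m^v_k$. Put $\gamma:=\min\{\gamma_\lambda,1/\gamma_c\}>1$ and fix any
$$\sigma_{\max}\ge\max\left\{\overline\sigma,\ \frac{\gamma_\lambda}{\gamma_c}\cdot\frac{\kappa_\delta^3(L+2\kappa_\rho)}{\kappa_{vm}}\right\}.\tag{8}$$

We begin with the effect of a contraction of $\delta^v_k$ on the ratio $r_k$.

**Lemma 4.** *If $k\in\mathcal C^v$, then $\underline\sigma\le r_{k+1}\le\sigma_{\max}$. If also $r_k\ge\underline\sigma$, then $r_{k+1}\ge\gamma r_k$. Consequently, $\sigma_k\le\sigma_{\max}$ for all $k\in\mathcal I$.*

*Proof.* Let $(n,\lambda)$ be a regularized pair for $(m^v_k,\mathbb R^N)$ with $\lambda>0$. If $\delta^v_{k+1}\le\|n\|$, then Lemma 2(ii) gives $\lambda^v_{k+1}\ge\lambda>0$, and hence $\|n_{k+1}\|=\delta^v_{k+1}$. If $\delta^v_{k+1}=\|n\|$, a second application gives $\lambda^v_{k+1}=\lambda$.

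Under (V1), it follows that $r_{k+1}=\lambda/\|n_k(\lambda)\|$. This lies in $[\underline\sigma,\overline\sigma]$ by construction, except that the lower bound must be checked when $\lambda=\hat\lambda$. With $\mu:=(\underline\sigma\|g^v_k\|)^{1/2}$, (1) gives $H^v_k+\hat\lambda I\succeq\mu I$. Hence $\|n_k(\hat\lambda)\|\le\|g^v_k\|/\mu=\mu/\underline\sigma\le\hat\lambda/\underline\sigma$, as required.

Under (V2), we have $\lambda^v_k>0$, and $\delta^v_{k+1}\le\|n_k\|$ by Lemma 2(i). Therefore $\lambda^v_{k+1}\ge\lambda^v_k$ and $\|n_{k+1}\|=\delta^v_{k+1}\ge\|n_k(\gamma_\lambda\lambda^v_k)\|$. The latter gives $\lambda^v_{k+1}\le\gamma_\lambda\lambda^v_k$ by Lemma 2(ii). Thus
$$\lambda^v_{k+1}/\lambda^v_k\in[1,\gamma_\lambda]\quad\text{and}\quad\|n_k\|/\|n_{k+1}\|\in[1,1/\gamma_c].$$
One of these quotients is at its upper endpoint, according to which term attains the maximum in (V2). Multiplying them gives $\gamma\le r_{k+1}/r_k\le\gamma_\lambda/\gamma_c$.

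It remains to bound $r_k$ under (V2). Comparing $n_k$ with $0$ in the regularized model gives $v_k-m^v_k(n_k)\ge\frac12r_k\|n_k\|^3$. Also $\|s_k\|\le\kappa_\delta\delta^v_k=\kappa_\delta\|n_k\|$. Since the decrease test failed, (2) and (7) yield
$$\kappa_\rho\|s_k\|^3>v_k-v(x_k+s_k)\ge\tfrac12(\kappa_{vm}\kappa_\delta^{-3}r_k-L)\|s_k\|^3.$$
So $r_k<\kappa_\delta^3(L+2\kappa_\rho)/\kappa_{vm}$, and $r_{k+1}\le\sigma_{\max}$ by (8). The last claim follows from $\sigma_0\le\overline\sigma$ and Step 3 of Algorithm 1. ∎

Next we count the set $\mathcal S':=\{k\in\mathcal S:k+1\in\mathcal I\}$ of accepted steps that do not end the run. Define
$$B:=\frac{v^{\max}_0}{\kappa_\rho(1-\kappa_{v2})}\quad\text{and}\quad\eta:=\min\left\{\left(\frac{\epsilon}{L+\kappa_{ht}+\sigma_{\max}/\kappa_{ntn}^2}\right)^{1/2},\ \kappa_{ntn}\Delta_0\right\}.$$

**Lemma 5.** *One has $|\mathcal S'|\le K_{\mathcal S}:=\lfloor B/\eta^3\rfloor$. Moreover, $\|H^v_k\|\le\theta:=\|H^v_0\|+LB/\eta^2$ for all $k\in\mathcal I$.*

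*Proof.* Suppose that $k\in\mathcal S$ and $v_k\le v^{\max}_k$. Under either acceptance rule, $v_{k+1}\le v^{\max}_k-\kappa_\rho\|s_k\|^3$ and $v_{k+1}\le w_k$. Hence (6) gives
$$0\le v_{k+1}\le v^{\max}_{k+1}\le v^{\max}_k-\kappa_\rho(1-\kappa_{v2})\|s_k\|^3.$$
Other iterations change neither $v_k$ nor $v^{\max}_k$. By induction the display holds for all $k\in\mathcal S$, and so $\sum_{k\in\mathcal S}\|s_k\|^3\le B$.

Let $k\in\mathcal S'$. If $\|n_k\|=\Delta_k$, then $\|s_k\|\ge\kappa_{ntn}\Delta_0$ by (2), because $\Delta_k$ never decreases. Otherwise $r_k\le\sigma_k\le\sigma_{\max}$. By (1), $g^v_k+H^v_ks_k=H^v_kt_k-\lambda^v_kn_k$, so (7) and (2) give
$$\epsilon<\|g^v_{k+1}\|\le L\|s_k\|^2+\|H^v_kt_k\|+r_k\|n_k\|^2\le(L+\kappa_{ht}+\sigma_{\max}/\kappa_{ntn}^2)\|s_k\|^2.$$
In both cases $\|s_k\|\ge\eta$. It follows that $|\mathcal S'|\le B/\eta^3$ and $\sum_{k\in\mathcal S'}\|s_k\|\le B/\eta^2$. The second inequality and Assumption 3 give the bound on $\|H^v_k\|$. ∎

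These two lemmas account for everything except the rejected F-iterations.

**Lemma 6.** *With $K^v_{\mathcal C}:=1+\lfloor\log(\sigma_{\max}/\underline\sigma)/\log\gamma\rfloor$, one has*
$$|\mathcal S\cup\mathcal E\cup\mathcal C^v|\le(K_{\mathcal S}+1)(K^v_{\mathcal C}+2).$$

*Proof.* Cutting $\mathcal I$ after each element of $\mathcal S'$ leaves at most $K_{\mathcal S}+1$ blocks. Only the last index of a block can belong to $\mathcal S$.

Only the first index of a block can belong to $\mathcal E$. Indeed, suppose that $k\notin\mathcal S$ and $k+1\in\mathcal E$, so that $r_{k+1}>\sigma_{k+1}$ and $\delta^v_{k+1}=\|n_{k+1}\|<\Delta_k$. Each possibility for $k$ gives the contradiction $r_{k+1}\le\sigma_{k+1}$:

- If $k\in\mathcal C^v$, it follows from Step 3 of Algorithm 1.
- If $k\in\mathcal C^f_1\cup\mathcal C^f_2$, it follows from $r_{k+1}=r_k$ and (4).
- If $k\in\mathcal E$, then $\|n_{k+1}\|=\lambda^v_k/\sigma_k>\|n_k\|$, and Lemma 2(ii) gives $\lambda^v_{k+1}\le\lambda^v_k=\sigma_k\|n_{k+1}\|$.

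Successive elements of $\mathcal C^v$ in a block are therefore separated only by rejected F-iterations, which leave $r_k$ unchanged. If $k$ is the $j$th element of $\mathcal C^v$ in its block, Lemma 4 gives $\gamma^{j-1}\underline\sigma\le r_{k+1}\le\sigma_{\max}$. Hence $j\le K^v_{\mathcal C}$. ∎

We come to the step that replaces the analysis of the objective function.

**Lemma 7.** *No two consecutive indices belong to $\mathcal C^f_1$. Moreover, with $\nu:=\min\{\delta^f_0,\ \epsilon/(\theta+\sigma_{\max}\delta^f_0)\}$,*
$$|\mathcal C^f_2|\le K_\delta:=1+\frac{K_{\mathcal S}\log\gamma_e+\log(\delta^f_0/\nu)}{\log(1/\gamma_c)}.$$

*Proof.* Let $k\in\mathcal C^f_1$, let $\lambda$ be the value chosen in (F1), and suppose that $k+1$ is an F-iteration. The two iterations share $(m^f_k,A_k)$. By (3) at $k+1$, we have $\|n_k\|<\|s_k(\lambda)\|$ and $\|s_{k+1}\|\le\|s_k(\lambda)\|$. The first inequality shows that $s_k(\lambda)$ is not the point of least norm in $A_k$. Lemma 2(ii) now gives
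$$\lambda^f_{k+1}\ge\lambda\ge\underline\sigma\|s_k(\lambda)\|\ge\underline\sigma\|s_{k+1}\|,$$
so $k+1\notin\mathcal C^f_1$.

In any F-iteration, (1), (3), (4), and Lemmas 4 and 5 give
$$\epsilon<\|g^v_k\|\le(\theta+\sigma_{\max}\|n_k\|)\|n_k\|\le(\theta+\sigma_{\max}\delta^f_k)\delta^f_k,$$
and hence $\delta^f_k\ge\nu$. On the other hand, by (3), the radius $\delta^f_k$ is multiplied by at most $\gamma_e$ under (F0) and by at most $\gamma_c$ under (F2). It does not increase under (F1), since $\|s_k(\lambda)\|\le\|s_k\|$ by Lemma 2(i), and V-iterations leave it unchanged. If $k$ is the $j$th element of $\mathcal C^f_2$, then at most $K_{\mathcal S}$ accepted steps precede it, so
$$\nu\le\delta^f_k\le\delta^f_0\,\gamma_e^{K_{\mathcal S}}\gamma_c^{\,j-1}.$$
Taking logarithms gives $j\le K_\delta$. ∎

The complexity bound follows by addition.

**Theorem 8.** *Under Assumptions 1 and 3, Algorithm 1 terminates for every $\epsilon>0$, with*
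$$|\mathcal I|\le2(K_{\mathcal S}+1)(K^v_{\mathcal C}+2)+2K_\delta.\tag{9}$$
*In particular, $|\mathcal I|\le C\epsilon^{-3/2}$ for all $\epsilon>0$. The constant $C$ depends only on $L$, $\|g^v_0\|$, $\|H^v_0\|$, $v^{\max}_0$, $\Delta_0$, $\delta^f_0$, and the parameters other than $\epsilon$.*

*Proof.* By Lemma 7, the map $k\mapsto k+1$ injects $\mathcal C^f_1$ into $\mathcal I\setminus\mathcal C^f_1$. So $|\mathcal I|\le2|\mathcal I\setminus\mathcal C^f_1|$, and Lemmas 6 and 7 give (9).

Now take equality in (8). If $\epsilon\ge\|g^v_0\|$, then $\mathcal I$ is empty. For $0<\epsilon<\|g^v_0\|$, we have $1/\eta=\mathcal O(\epsilon^{-1/2})$, whence $K_{\mathcal S}=\mathcal O(\epsilon^{-3/2})$, $\theta=\mathcal O(\epsilon^{-1})$, and $1/\nu=\mathcal O(\epsilon^{-2})$. Since $K^v_{\mathcal C}$ does not depend on $\epsilon$ and $\nu$ enters only through a logarithm, the right side of (9) is $\mathcal O(\epsilon^{-3/2})$. ∎

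In [7, Theorem 36], the bound is written in terms of $K^v_{\mathcal C}$, the quantities
$$K_\sigma(\epsilon):=\big\lfloor B(L+\kappa_{ht}+\sigma_{\max}/\kappa_{ntn}^2)^{3/2}\epsilon^{-3/2}\big\rfloor\quad\text{and}\quad K^v_\Delta:=\big\lfloor B/(\kappa_{ntn}\Delta_0)^3\big\rfloor,$$
and an integer $K^f_{\mathcal C}$, understood to be positive, that depends on $f$ (see Appendix A). There $\sigma_{\max}$ is a bound on $\{\sigma_k\}$ whose existence is asserted in [7, Lemma 25]. Note that $K_{\mathcal S}=\max\{K_\sigma(\epsilon),K^v_\Delta\}$. That form of the result follows from ours.

**Corollary 9.** *The constant $\sigma_{\max}$ can be chosen so that, for every $\epsilon>0$ and every $K^f_{\mathcal C}\ge1$,*
$$|\mathcal I|\le1+(K_\sigma(\epsilon)+K^v_\Delta)(K^v_{\mathcal C}+1)K^f_{\mathcal C}.\tag{10}$$
*If the Jacobian at the returned point has full row rank with singular values at least $\zeta>0$, then that point satisfies $\|c\|\le\epsilon/\zeta$.*

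*Proof.* With $C$ from Theorem 8, choose $\sigma_{\max}$ satisfying (8) and $B\sigma_{\max}^{3/2}\ge C$. Then the integer $|\mathcal I|$ is at most $K_\sigma(\epsilon)$, which gives (10). The last claim follows from $\zeta\|c\|\le\|J^Tc\|=\|g^v\|\le\epsilon$. ∎

## 4. Conclusion

The $\mathcal O(\epsilon^{-3/2})$ bound of [7] has been obtained from three counts. The funnel radius limits the accepted steps, the ratio $r_k$ limits the rejected V-iterations, and the radius $\delta^f_k$ limits the rejected F-iterations. The proof uses neither the conditions (5) nor the form of the decrease test for $f$. These components of the method can therefore be chosen for practical performance without affecting Theorem 8.

## Appendix A. Details on the Constants

Corollary 9 uses the freedom to enlarge $\sigma_{\max}$. Here we take equality in (8), which is the value produced by the proof of [7, Lemma 25].

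As $\epsilon\to0$, the right side of (9) equals
$$\left(2K^v_{\mathcal C}+4+\frac{2\log\gamma_e}{\log(1/\gamma_c)}+o(1)\right)K_\sigma(\epsilon).$$
A sum thus replaces the product $(K^v_{\mathcal C}+1)K^f_{\mathcal C}$. For instance, if $\gamma_e\gamma_c\le1$ and $K^f_{\mathcal C}\ge5$, then (9) is smaller than (10) for all small $\epsilon$.

With this value of $\sigma_{\max}$, however, (10) is not true for every problem and tolerance, because it makes no allowance for rejected steps in the last block. Take
$$N=M=1,\quad f=0,\quad c(x)=ax,\quad x_0=1/a,\quad\delta^v_0=1/(2a),\quad v^{\max}_0=L=1,\quad\epsilon=a/2,$$
and fix $\Delta_0$ so large that $K^v_\Delta=0$. For large $a$, we have $K_\sigma(\epsilon)=0$, so the right side of (10) is $1$. But $s_0=-1/(2a)$, $r_0=2a^3$, and $v_0-v(x_0+s_0)=3/8$. Iteration $0$ therefore applies (VE), and $|\mathcal I|\ge2$.

A corrected product bound does hold without enlarging $\sigma_{\max}$. Suppose, as in [7], that $\nabla^2f$ is $L_f$-Lipschitz on the segments $[x_k,x_k+s_k]$. The constant $K^f_{\mathcal C}$ of [7], taken to be at least one, is
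$$K^f_{\mathcal C}:=\max\left\{1,\ 2+\left\lfloor\frac{\log(\Lambda/\underline\sigma)}{\log(1/\gamma_c)}\right\rfloor\right\},\quad\text{where}\quad\Lambda:=\frac{\kappa_{hs}+L_f+2\kappa_\rho}{\kappa_{fm}\kappa_{st}^2(1-\kappa_{ntt})}.$$
The following proof condenses the argument of [7, Lemmas 31–35].

**Proposition 10.** *Under this additional assumption, $|\mathcal I|\le(K_{\mathcal S}+1)(K^v_{\mathcal C}+2)(K^f_{\mathcal C}+1)$.*

*Proof.* Let $k$ be a rejected F-iteration and put $u_k:=\lambda^f_k/\|s_k\|$. Comparing $s_k$ with $n_k\in A_k$ in the regularized model and using (5) gives
$$m^f_k(n_k)-m^f_k(s_k)\ge\tfrac12\lambda^f_k(\|t_k\|^2+2n_k^Tt_k)\ge\tfrac12\kappa_{st}^2(1-\kappa_{ntt})u_k\|s_k\|^3.$$
By Taylor's theorem and (5) again,
$$\kappa_\rho\|s_k\|^3>f_k-f(x_k+s_k)\ge\tfrac12\big(\kappa_{fm}\kappa_{st}^2(1-\kappa_{ntt})u_k-\kappa_{hs}-L_f\big)\|s_k\|^3,$$
so $u_k<\Lambda$.

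Suppose that $k+1$ is also a rejected F-iteration. If $u_k<\underline\sigma$, then $u_{k+1}\ge\underline\sigma$ by Lemma 7. Otherwise $\|s_{k+1}\|\le\gamma_c\|s_k\|$, and Lemma 2(ii) gives $u_{k+1}\ge u_k/\gamma_c$. A string of $j\ge2$ consecutive rejected F-iterations therefore satisfies $\underline\sigma\gamma_c^{2-j}<\Lambda$. Every maximal string thus has length at most $K^f_{\mathcal C}$, and it is followed by an index in $\mathcal S\cup\mathcal E\cup\mathcal C^v$. Lemma 6 completes the proof. ∎
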